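# Anytime Load Balancing on Unrelated Machines: Optimal Competitive Ratios to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment of jobs to $m$ unrelated machines so as to minimize the maximum load. An *anytime* algorithm must be competitive after every arrival without being told the optimal load. The classical exponential-potential algorithm achieves this by the doubling trick. The best deterministic ratio known to us, $e\log_2 m$, exceeds the lower bound by a factor of $e$. We close this gap and determine the order of the next term. The optimal ratio is $\log_2 m+\Theta(\sqrt{\log m})$ for deterministic algorithms, and $\ln m+\Theta(\sqrt{\log m})$ for randomized and for fractional algorithms.

Our algorithms never restart. They adapt the time-varying Lyapunov functions and the multiplicative queue recursion that Sarkar and Sinha introduced for online convex optimization with adversarial constraints. For deterministic and fractional algorithms, the square-root term disappears when the optimal load is known, so it measures the price of being anytime.

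## 1 Introduction

In online load balancing, jobs arrive one at a time and each must be placed irrevocably on one of $m$ machines. The machines are *unrelated*: the size of a job may depend arbitrarily on the machine. The aim is to keep the maximum load within a small factor of the offline optimum. Closely related problems arise in virtual circuit routing (Aspnes et al., 1997) and in scheduling with several resources (Meyerson et al., 2013).

The order of this factor has been known for three decades. Azar et al. (1995) proved lower bounds of $\log_2 m$ for deterministic algorithms and $\ln m$ for randomized ones. Aspnes et al. (1997) matched them up to a constant by greedily minimizing the Lyapunov function $\sum_i e^{\lambda L_i}$ of the loads $L_i$.

Their parameter $\lambda$, however, must be tuned to the optimal load. When that load is unknown, their algorithm guesses it and restarts with a doubled guess upon failure, which costs a factor of four. The best leading constant we know for deterministic algorithms is in the bound $e\log_2 m$ of Caragiannis (2008). What is the true competitive ratio, and how much does it cost not to know the optimum?

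We answer these questions with an idea from online learning. Sarkar and Sinha (2025) removed the doubling trick from constrained online convex optimization by letting the parameter $\lambda_t$ of an exponential Lyapunov function decrease. This destroys the monotonicity on which the analysis rests. They recover it through a queue that is inflated by $\lambda_{t-1}/\lambda_t$ in every round. Their square-summable schedule loses factors that grow with the horizon, which a competitive ratio cannot afford. We therefore apply their recursion to the *drift* of the Lyapunov function, and let the resulting queue decide when $\lambda_t$ decreases.

Our results are as follows.

- We give restart-free deterministic and fractional algorithms with the optimal leading constants. They also apply to routing and vector scheduling (Section 4).
- We round the fractional algorithm online and obtain the optimal leading constant for randomized algorithms (Section 5).
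- We prove that an additive term of order $\sqrt{\log m}$ is necessary in all three models (Section 6).

Up to additive $O(\log\log m)$ terms, our bounds are:

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\log_2 m+\sqrt{\log_2 m}$ | $\log_2 m+2.41\sqrt{\log_2 m}$ |
| Fractional | $\ln m+\sqrt{2\ln m}$ | $\ln m+2\sqrt{\ln m}$ |
| Randomized | $\ln m+\sqrt{2\ln m}$ | $\ln m+O(\sqrt{\ln m})$ |

## 2 Related Works

Azar et al. (1995) studied *restricted assignment*, in which a job has the same size on all machines that can process it. They showed that the greedy rule is $(\lceil\log_2 m\rceil+1)$-competitive there, and proved the lower bounds quoted above. Aspnes et al. (1997) obtained the ratio $O(\log m)$ for unrelated machines and routing. Buchbinder and Naor (2009) give a primal-dual account of such algorithms. Awerbuch et al. (1995) analyzed the greedy rule for the $\ell_p$ norm of the loads, which needs no estimate of the optimum. Caragiannis (2008) sharpened its ratio to $1/(2^{1/p}-1)$. Passing to the maximum load costs a further factor $m^{1/p}$, and $p=\ln m$ gives $e\log_2 m$. For vector scheduling, Meyerson et al. (2013) and Im et al. (2019) obtained logarithmic bounds that are tight up to constant factors.

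In online learning, Sinha and Vaze (2024) controlled constraint violations with an exponential Lyapunov function tuned to the horizon. Its anytime version, due to Sarkar and Sinha (2025), is our starting point. Our rounding combines the halving method of Lovász et al. (1986) with known results on online vector balancing (Liu et al., 2022; Kulkarni et al., 2024; Aden-Ali, 2026). Our lower bound uses elimination instances of the kind introduced by Azar et al. (1995) as building blocks.

## 3 Problem formulation

In round $t\ge1$, an adversary reveals a non-empty compact set $\mathcal A_t\subset\mathbb R_+^m$, and the player chooses $a_t\in\mathcal A_t$. We assume $0\notin\mathcal A_t$, since such rounds can be skipped. The load vector and the offline optimum are

$$
L_t=\sum_{s\le t}a_s,\qquad \mathrm{OPT}_t=\min_{a^\star_s\in\mathcal A_s}\Big\|\sum_{s\le t}a_s^\star\Big\|_\infty .
$$

An algorithm is *$R$-competitive* if $\|L_t\|_\infty\le R\cdot\mathrm{OPT}_t$ for every input and every $t$. For a randomized algorithm, the left side is replaced by its expectation and the input is fixed in advance. This is the standard notion of competitiveness. We say *anytime* to stress that no information about the optimum is given.

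On unrelated machines, job $t$ has size $p_{ti}\in(0,\infty]$ on machine $i$, and $\mathcal A_t=\{p_{ti}e_i:p_{ti}<\infty\}$. In the *fractional* problem, this set is replaced by its convex hull. In routing, the coordinates are edges and $\mathcal A_t$ consists of the load vectors of the available paths. In vector scheduling, the coordinates are machine-resource pairs.

## 4 Anytime bounds on the Maximum Load

### 4.1 Technical Overview

The classical analysis charges each increase of the Lyapunov function to the offline solution, at the prices $e^{\lambda L_i}$. These prices never fall, so the final prices bound all earlier ones. We keep a growing estimate $\Lambda_t$ of the optimum and take $\lambda_t\propto1/\Lambda_t$, so prices can now fall.

To repair the argument, we multiply the Lyapunov function by a baseline $B_t$, which is a large power of $\Lambda_t$. This does not affect the greedy choice. A change of estimate can then raise a price only up to the baseline. Hence every price, past or present, is bounded by the baseline plus the accumulated drift, and this upper bound is monotone.

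Charging against it gives a linear inequality between the accumulated drift and its inflated version $Q(t)$. The algorithm raises its estimate whenever that inequality fails, because a failure proves that the estimate is too small. While the inequality holds, $Q(t)$ cannot outgrow the baseline.

### 4.2 Preliminaries: A Known Optimum

The following refinement of the argument of Aspnes et al. (1997) serves as our benchmark. It is proved in Appendix A.

**Proposition 4.1.** *Suppose a number $\Lambda\ge\mathrm{OPT}_T$ is known in advance. Then a deterministic algorithm achieves $\|L_T\|_\infty\le(\log_2m+1)\Lambda$. If the sets $\mathcal A_t$ are convex, the bound improves to $(\ln m+1)\Lambda$.*

### 4.3 Design and Analysis of the Algorithm

The algorithm has an integral and a fractional mode, which we analyze together. Given the estimate $\Lambda_t$, define:

| Mode | Candidate set $\mathcal C_t$ | $\psi(z)$ | $\kappa$ |
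|---|---|---|---|
| Integral | $\{a\in\mathcal A_t:\lVert a\rVert_\infty\le4\Lambda_t\}$ | $e^z-1$ | $\ln2$ |
| Fractional | the convex hull of the set above | $z$ | $1$ |

The fractional mode produces feasible actions when the sets $\mathcal A_t$ are convex. Otherwise it produces a relaxation, which we round in Section 5. In all cases, $\mathrm{OPT}_t$ refers to the original sets.

In both modes $\psi(\kappa)=1$, and $1/\psi$ is convex on $(0,\infty)$. For the integral mode, convexity follows from $1/\psi(z)=\sum_{n\ge1}e^{-nz}$. The tangent at $\kappa$ gives

$$
\frac1{\psi(z)}\ge1+c\Big(1-\frac z\kappa\Big),\qquad c:=\kappa\psi'(\kappa)\ge1. \tag{1}
$$

#### 4.3.1 Lyapunov functions and the queue

Fix an integer $q\ge2$. For a positive non-decreasing sequence $\{\Lambda_t\}$, let

$$
\lambda_t=\frac{\kappa(1-1/q)}{\Lambda_t},\qquad B_t=\Lambda_t^{q+1},\qquad \Phi_t(x)=B_t\,e^{\lambda_tx-q-1}. \tag{2}
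$$

The action in round $t$ is

$$
a_t\in\arg\min_{a\in\mathcal C_t}\ \sum_{i}\Phi_t(L_{t-1,i}+a_i). \tag{3}
$$

It causes the drift $d_{t,i}=\Phi_t(L_{t,i})-\Phi_t(L_{t-1,i})\ge0$ on coordinate $i$. Write $d_t=\sum_id_{t,i}$. Starting from $A(0)=Q(0)=0$, we maintain

$$
A(t)=A(t-1)+d_t,\qquad Q(t)=\frac{\lambda_{t-1}}{\lambda_t}Q(t-1)+d_t. \tag{4}
$$

The second recursion is that of Sarkar and Sinha (2025). It unrolls to $Q(t)=\sum_{s\le t}(\Lambda_t/\Lambda_s)d_s\ge A(t)$. An estimate is accepted if it passes the test

$$
A(t)\le\Big(1-\frac1q\Big)Q(t)+mB_t. \tag{5}
$$

> **Algorithm 1: Anytime load balancing**
>
> **Parameter:** $q=\lceil\sqrt{\ln m}\,\rceil+1$.
>
> **Initialization:** $L_0=0$, $A(0)=Q(0)=0$, and $\Lambda_0=\min_{a\in\mathcal A_1}\|a\|_\infty$.
>
> **For** $t=1,2,\dots$:
> 1. Observe $\mathcal A_t$ and set $\Lambda_t=\max\{\Lambda_{t-1},\ \min_{a\in\mathcal A_t}\|a\|_\infty\}$.
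> 2. Compute trial values of $a_t$, $A(t)$ and $Q(t)$ from (2)–(4).
> 3. If (5) fails, discard these values, multiply $\Lambda_t$ by $1+q^{-2}$, and return to step 2.
> 4. Play $a_t$.

Step 1 ensures that $\mathcal C_t$ is non-empty.

#### 4.3.2 The Drift Inequality

The arguments leading to (9) apply to every trial in round $t$, whether or not it is accepted.

**A monotone upper bound on the prices.** For every $x\ge0$,

$$
\Phi_t(x)\le\max\{\Phi_{t-1}(x),\,B_t\}. \tag{6}
$$

Indeed, if $\lambda_tx\le q+1$, then $\Phi_t(x)\le B_t$. Otherwise, with $r=\Lambda_t/\Lambda_{t-1}\ge1$,

$$
\ln\Phi_{t-1}(x)-\ln\Phi_t(x)=(r-1)\lambda_tx-(q+1)\ln r\ge0 .
$$

Define $Y_{t,i}=B_t+\sum_{s\le t}d_{s,i}$, which is non-decreasing in $t$. We have $\Phi_0(0)\le Y_{0,i}$. By (6) and induction,

$$
\Phi_t(L_{t,i})=\Phi_t(L_{t-1,i})+d_{t,i}\le\max\{Y_{t-1,i},B_t\}+d_{t,i}\le Y_{t,i}.
$$

Consequently,

$$
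\Phi_s(L_{s,i})\le Y_{t,i}\qquad\text{for all }s\le t. \tag{7}
$$

**A large enough estimate passes the test.** Suppose $\Lambda_t\ge\mathrm{OPT}_t$. Let $a_1^\star,\dots,a_t^\star$ attain $\mathrm{OPT}_t$, and put $z_s=\lambda_s\Lambda_t$. We claim that, for all $s\le t$,

$$
\Big(1+c\Big(1-\frac{z_s}\kappa\Big)\Big)d_s\le\frac1{\Lambda_t}\sum_iY_{t,i}\,a^\star_{s,i}. \tag{8}
$$

If $z_s\ge2\kappa$, the left side is non-positive and there is nothing to prove. Otherwise $\Lambda_t<2\Lambda_s/(1-1/q)\le4\Lambda_s$. Since $\|a_s^\star\|_\infty\le\Lambda_t$, we then have $a_s^\star\in\mathcal C_s$.

In the integral mode, the choice (3) and the convexity of the exponential on $[0,z_s]$ give

$$
d_s\le\sum_i\Phi_s(L_{s-1,i})\big(e^{\lambda_sa^\star_{s,i}}-1\big)\le\frac{e^{z_s}-1}{\Lambda_t}\sum_i\Phi_s(L_{s,i})\,a^\star_{s,i}.
$$

In the fractional mode, the convexity of $\Phi_s$ and first-order optimality in (3) give

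$$
d_s\le\lambda_s\sum_i\Phi_s(L_{s,i})\,a_{s,i}\le\frac{z_s}{\Lambda_t}\sum_i\Phi_s(L_{s,i})\,a^\star_{s,i}.
$$

In either mode, dividing by $\psi(z_s)$ and using (1) and (7) proves (8).

Now sum (8) over $s\le t$. Since $z_s/\kappa=(1-1/q)\Lambda_t/\Lambda_s$ and $\sum_sa^\star_{s,i}\le\Lambda_t$, we get

$$
A(t)+c\Big(A(t)-\Big(1-\frac1q\Big)Q(t)\Big)\le\sum_iY_{t,i}=mB_t+A(t). \tag{9}
$$

As $c\ge1$, this implies (5). Thus step 3 raises the estimate only while it is below $\mathrm{OPT}_t$, and every round terminates. Since $\min_{a\in\mathcal A_t}\|a\|_\infty\le \mathrm{OPT}_t$ and $\mathrm{OPT}_t$ is non-decreasing, induction gives

$$
\Lambda_t\le(1+q^{-2})\,\mathrm{OPT}_t. \tag{10}
$$

**Passing the test controls the queue.** From now on, all values are the accepted ones. Let $E(t)=Q(t)-A(t)$. Then (5) reads

$$
Q(t)\le q\big(E(t)+mB_t\big). \tag{11}
$$

We show by induction that

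$$
E(t)\le qmB_t,\qquad Q(t)\le q(q+1)mB_t. \tag{12}
$$

Both bounds hold at $t=0$, and the second follows from the first by (11). For the induction step, let $r=\Lambda_t/\Lambda_{t-1}$. By (4) and Bernoulli's inequality,

$$
\begin{aligned}
E(t)&=E(t-1)+(r-1)Q(t-1)\\
&\le qmB_{t-1}\big(1+(q+1)(r-1)\big)\\
&\le qmB_{t-1}r^{q+1}=qmB_t .
\end{aligned}
$$

Finally, (7) and (12) yield $\Phi_t(L_{t,i})\le B_t+Q(t)\le(q+1)^2mB_t$. Taking logarithms and using (10),

$$
\|L_t\|_\infty\le\frac{1+q^{-2}}{\kappa(1-1/q)}\Big(\ln m+q+1+2\ln(q+1)\Big)\mathrm{OPT}_t .
$$

The two main losses are $(\ln m)/q$ and $q$, and our choice of $q$ balances them. We have proved the following.

**Theorem 4.2.** *Let $m\ge3$. For every input and every $t\ge1$, Algorithm 1 satisfies*

$$
\|L_t\|_\infty\le\frac1\kappa\Big(\ln m+2\sqrt{\ln m}+\ln\ln m+O(1)\Big)\mathrm{OPT}_t,
$$

*where $\kappa=\ln2$ in the integral mode and $\kappa=1$ in the fractional mode. The implied constant is absolute.*

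**Remark 4.3.** The algorithm never computes the offline optimum. The first trial in round $t$ already has $\Lambda_t\ge\mathrm{OPT}_t/t$, so there are $O(1+\log m\log t)$ trials. In the integral mode, a trial scans the $m$ machines or, for routing, computes one shortest path.

## 5 Extension to Randomized Algorithms

We now return to unrelated machines. We round the fractional mode online, losing only $O(\sqrt{\log m})$ times the optimum.

### 5.1 An online balancing subroutine

**Lemma 5.1.** *There is a randomized online algorithm with the following property. For any fixed sequence $v_1,v_2,\ldots\in\mathbb R^m$ with $\|v_s\|_2\le1$, it chooses signs $\varepsilon_s\in\{-1,1\}$ such that, for every $n$,*

$$
\mathbb E\max_i\sum_{s\le n}\varepsilon_sv_{s,i}\le6\sqrt{2\ln m}.
$$

This lemma is not new. A bound of this order follows from Kulkarni et al. (2024). Appendix B gives a full proof, based on the Gaussian-preserving walks of Liu et al. (2022) and on the idea of Aden-Ali (2026) of coupling three such walks.

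### 5.2 The Load Decomposition

Run the fractional mode of Algorithm 1 on its own virtual loads $L_t$. Its action $a_t$ is the mean of a distribution over the vectors $p_{ti}e_i$ with $p_{ti}\le4\Lambda_t$.

Let $J=\lceil\log_2\ln m\rceil$, and let $U_t$ be the integer power of two in $[4\Lambda_t,8\Lambda_t)$. We keep an independent copy of the algorithm of Lemma 5.1 for each scale $U$ and each level $j\in\{1,\dots,J\}$.

> **Algorithm 2: Rounding job $t$**
>
> 1. Draw $2^J$ independent candidates from the distribution with mean $a_t$.
> 2. For $j=J,\dots,1$, split the $2^j$ remaining candidates into pairs. For each pair $(a,a')$, pass $(a-a')/(2U_t)$ to copy $(U_t,j)$. Keep $a$ if the sign is $+1$, and $a'$ otherwise.
> 3. Play the last remaining candidate.

Let $\bar L_t$ be the sum, over the first $t$ jobs, of the average of their $2^J$ initial candidates. Let $Z_{U,j}$ be the signed sum of copy $(U,j)$ after these jobs. Level $j$ changes the average of a job's candidates by $2^{-j}\sum\varepsilon\,(a-a')$, where the sum runs over the pairs. Hence the actual load is

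$$
\hat L_t=\bar L_t+\sum_{U\le U_t}\sum_{j=1}^J2^{1-j}\,U\,Z_{U,j}. \tag{13}
$$

Each $\bar L_{t,i}$ has mean $L_{t,i}$ and is a sum of independent variables in $[0,b]$, where $b=4\Lambda_t/\ln m$. Put $\beta=1/\sqrt{\ln m}\le1$. Since $e^{\beta x}\le1+(\beta+\beta^2)x$ on $[0,1]$,

$$
\mathbb E\,e^{\beta\bar L_{t,i}/b}\le e^{(\beta+\beta^2)L_{t,i}/b}.
$$

Summing over $i$ and applying Jensen's inequality gives

$$
\mathbb E\max_i\bar L_{t,i}\le(1+\beta)\|L_t\|_\infty+4\Lambda_t\sqrt{\ln m}. \tag{14}
$$

The inputs of copy $(U,j)$ depend only on the samples and on the copies at higher levels. They are therefore independent of its own randomness, and Lemma 5.1 applies conditionally on them. The scales $U\le U_t$ sum to less than $16\Lambda_t$. Thus the largest coordinate of the double sum in (13) has expectation at most $192\Lambda_t\sqrt{2\ln m}$. Combining this with (10), (14) and Theorem 4.2 gives our second result.

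**Theorem 5.2.** *On $m\ge3$ unrelated machines, Algorithm 2 satisfies, for every fixed input and every $t\ge1$,*

$$
\mathbb E\|\hat L_t\|_\infty\le\big(\ln m+O(\sqrt{\ln m})\big)\,\mathrm{OPT}_t .
$$

## 6 The Price of Being Anytime

Our adversary runs many elimination instances, called *waves*, on disjoint groups of machines and at slowly growing scales. Each wave also contains small *side jobs*, which may be diverted to the pool of machines not yet used by any wave. Keeping a side job makes the current wave higher. Diverting it raises the starting load of later waves.

The offline solution escapes this dilemma. As the scale grows, it has room to put old side jobs on the machines of their own waves, so it diverts only the recent ones.

We treat two cases together. In the *integral case*, the algorithm is deterministic and assigns whole jobs. In the *fractional case*, it is deterministic and may split jobs. In both cases we assume that its maximum load is always at most $R$ times the **integral** optimum.

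### 6.1 The adversary

Let $m$ be large and $\ell=\lceil\log_2m\rceil$. We may assume $R\le2\ell$. Let $g$ be the largest power of two not exceeding $m/\ell^3$, and let $g_0$ be the smallest power of two that is at least $2\ell$.

A wave starts with $g$ *active* machines and proceeds in steps. A step with $n$ active machines retires $r$ of them. Write $H=\sum_{\text{steps}}r/n$. The steps and a further quantity $N$ are given by:

| Case | Values of $n$ | $r$ | $H$ | $N$ |
|---|---|---|---|---|
| Fractional | $g,g-1,\dots,2$ | $1$ | $\sum_{n=2}^g1/n$ | $H$ |
| Integral | $g,g/2,\dots,2g_0$ | $n/2$ | $\frac12\log_2(g/g_0)$ | $2H-1$ |

For large $m$ we have $8\le H\le\ell$. Set

$$
\theta=1/H,\qquad h=\lfloor\sqrt{2H}\rfloor-1,\qquad s_k=(1+\theta)^k .
$$

Initially the pool contains all machines. For $k=1,\dots,\ell^2$, wave $k$ removes a uniformly random set of $g$ machines from the pool and makes them active. Each of its steps has two parts.

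1. **Side jobs.** Release $rhm$ jobs. Each has size $\theta s_k/m$ on the active machines, size $\theta^2s_k/n$ on the pool, and infinite size elsewhere.
2. **Main jobs.**
   - In the fractional case, release one job of size $s_k$ that can run only on the active machines. Then retire the least loaded active machine.
   - In the integral case, sort the active machines by load and pair consecutive ones. For each pair, release one job of size $s_k$ that can run only on that pair. Retire the machine that does not receive it.

The pool always contains at least $m-\ell^2g\ge(1-\theta)m$ machines.

### 6.2 The offline load

We claim that the optimum after wave $k$ is at most $s_k$ on every realization.

Consider a step of wave $j\le k$. Give each machine retired in that step its main job and $\min\{h,k-j\}\,m$ of the step's side jobs. Its load is at most $s_j(1+(k-j)\theta)\le s_k$.

Send all other side jobs to the current pool, which is contained in every earlier pool. Their total size there is

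$$
\sum_{j\le k}(h-k+j)^+\,m\,\theta^2s_j\sum_{\text{steps}}\frac rn\ \le\ \theta m s_k\,\frac{h(h+1)}2\ \le\ (1-2\theta)ms_k .
$$

The last inequality uses $h(h+1)\le2H-\sqrt{2H}\le2H-4$. Each of these jobs has size at most $\theta^2s_k$. Placing them one by one on a least loaded pool machine gives loads of at most

$$
\Big(\frac{1-2\theta}{1-\theta}+\theta^2\Big)s_k\le s_k .
$$

This proves the claim. In particular, all of the algorithm's loads are at most $Rs_k$ until the end of wave $k$.

### 6.3 The online load

We follow the average load of the active machines during wave $k$.

**Main jobs.** In the fractional case, the main job raises the average by $s_k/n$, and the retirement does not lower it.

In the integral case, the load differences within the pairs sum to at most $Rs_k$, because the pairs are consecutive in sorted order. The average of the smaller loads in the pairs is thus at most $Rs_k/n$ below the overall average. Every survivor receives a main job, so the average rises by at least $s_k-Rs_k/n$. Moreover, $\sum_{\text{steps}}R/n\le R/g_0\le1$.

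In both cases, the main jobs and retirements raise the average by at least $Ns_k$ over the wave.

**Side jobs.** If none is diverted to the pool, they raise the average by $\sum_{\text{steps}}rh\theta s_k/n=hs_k$. Let $u$ be the possibly fractional number of side jobs diverted in a step, and put

$$
F_k=\sum_{\text{steps}}\frac{u\,\theta s_k}{mn}.
$$

The side jobs then raise the active average by $hs_k-F_k$. They add total load $\theta mF_k$ to the pool, and so raise its average by at least $\theta F_k$.

**Combining the waves.** Let $b_k$ be the expected average load of the pool just before wave $k$. The new active set is chosen uniformly, so both it and the remaining pool start the wave with expected average $b_k$. Therefore

$$
b_k+(N+h)s_k-\mathbb EF_k\le Rs_k,\qquad b_{k+1}\ge b_k+\theta\,\mathbb EF_k .
$$

Eliminating $\mathbb EF_k$ and dividing by $s_{k+1}=(1+\theta)s_k$ gives

$$
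\frac{b_{k+1}}{s_{k+1}}\ge\frac{b_k}{s_k}+\frac{N+h-R}{H+1}.
$$

We have $b_1=0$ and $b_{\ell^2+1}\le Rs_{\ell^2}$. Summing over the waves yields $N+h-R\le R(H+1)/\ell^2\le4$, that is,

$$
R\ge N+h-4. \tag{15}
$$

Here $H=\ln m-O(\log\log m)$ in the fractional case, and $2H=\log_2m-O(\log\log m)$ in the integral case.

The fractional case covers two models. It covers the fractional problem, whose optimum is at most the integral one. It also covers randomized algorithms: their assignment probabilities define a deterministic fractional algorithm, with maximum load $\max_i\mathbb EL_{t,i}\le\mathbb E\|L_t\|_\infty$. Substituting into (15) gives the following.

**Theorem 6.1.** *On $m$ unrelated machines, every deterministic algorithm has competitive ratio at least*

$$
\log_2m+\sqrt{\log_2m}-O(\log\log m).
$$

*Every randomized or fractional algorithm has competitive ratio at least*

$$
\ln m+\sqrt{2\ln m}-O(\log\log m).
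$$

**Remark 6.2.** The proof uses competitiveness after every wave, so it does not conflict with Proposition 4.1. Together with that proposition and Theorem 4.2, it shows that not knowing the optimum costs deterministic and fractional algorithms an additive $\Theta(\sqrt{\log m})$. For deterministic algorithms, it also separates unrelated machines from restricted assignment by the same order.

## 7 Conclusion

We determined the leading constant and the order of the second term in the competitive ratio of load balancing on unrelated machines, for deterministic, randomized and fractional algorithms. Time-varying Lyapunov functions reduce the multiplicative cost of the doubling trick to an additive $O(\sqrt{\log m})$, and no algorithm avoids a term of this order. The exact coefficient of that term remains open. For the fractional problem, our bounds place it between $\sqrt2$ and $2$.

## Appendix A: Proof of Proposition 4.1

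Scale so that $\Lambda=1$. Take $\kappa=\ln2$ in general, and $\kappa=1$ in the convex case. Let $\phi(x)=e^{\kappa x}$ for $x\le x_0:=(\ln m)/\kappa$, and continue $\phi$ along its tangent beyond $x_0$. The algorithm chooses $a_t\in\mathcal A_t$ to minimize $\sum_i\phi(L_{t,i})$.

Define $w(x)=\phi(x+1)-\phi(x)$ in general, and $w(x)=\phi'(x)$ in the convex case. Since $\phi$ is convex, $w$ is non-decreasing. Since $\phi'\le\kappa\phi$, we have $w\le\phi$.

Let $(a_t^\star)$ attain $\mathrm{OPT}_T$. The increase of $\sum_i\phi(L_{t,i})$ in round $t$ is at most $\sum_iw(L_{T,i})\,a^\star_{t,i}$. In general, this follows by comparing with $a_t^\star$ and using convexity together with $a^\star_{t,i}\le1$. In the convex case, it follows from first-order optimality. Summing over $t$ gives

$$
\sum_i\big(\phi(L_{T,i})-w(L_{T,i})\big)\le m .
$$

All terms are non-negative, so each is at most $m$. For $x\ge x_0$ we have $\phi(x)-w(x)=m+\kappa m(x-x_0-1)$. Hence $L_{T,i}\le x_0+1$. ∎

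## Appendix B: Proof of Lemma 5.1

Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$. We maintain three vectors $W^1,W^2,W^3$, each initially distributed according to $\gamma$. When $v$ arrives, we set $W^k\leftarrow W^k+\xi_kv$, where $\xi_k\in\{-1,0,1\}$ and, conditionally on the past,

$$
\Pr(\xi_k=\pm1)=u_k^\pm:=\frac13\min\Big\{1,\frac{\gamma(W^k\pm v)}{\gamma(W^k)}\Big\}.
$$

This is a Metropolis step. Each $W^k$ therefore keeps the law $\gamma$, however the three steps are coupled. We construct a coupling in which $\xi_1+\xi_2+\xi_3\in\{-1,1\}$.

The product of the two density ratios is $e^{-\|v\|_2^2}\ge e^{-1}$. If neither exceeds one, their sum is at least $2e^{-1/2}>1$. Hence, in all cases, $\mu_k:=u_k^++u_k^-\in[1/3,2/3]$.

Put $\rho=(\mu_1+\mu_2+\mu_3-1)/2$. Then $0\le\rho\le\mu_k$ for each $k$, so the intervals

$$
I_k=\big[\rho-\min\{\rho,u_k^-\},\ \min\{\rho,u_k^+\}\big]
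$$

are non-empty. Their right endpoints sum to at least $\rho$. Indeed, either one of them equals $\rho$, or their sum is $\sum_ku_k^+\ge\sum_k\mu_k-1=2\rho$. Symmetrically, their left endpoints sum to at most $2\rho$. We can therefore choose $\alpha_k\in I_k$ with $\rho\le\sum_k\alpha_k\le2\rho$.

The polytope $\{x\in[0,1]^3:1\le\sum_kx_k\le2\}$ is the convex hull of the six non-constant binary vectors. So there is a measure of mass $\rho$ on the non-constant vectors of $\{-1,1\}^3$ under which $\{\xi_k=1\}$ has mass $\alpha_k$. For each $k$, add mass $u_k^+-\alpha_k$ at $e_k$ and mass $u_k^--\rho+\alpha_k$ at $-e_k$.

These masses are non-negative, and the total is $\rho+\sum_k\mu_k-3\rho=1$. The marginals are as required, and every point in the support has coordinate sum $\pm1$.

Output the sign $\varepsilon=\xi_1+\xi_2+\xi_3$. After $n$ inputs,

$$
\sum_{s\le n}\varepsilon_sv_s=\sum_{k=1}^3\big(W_n^k-W_0^k\big).
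$$

The right side is a sum of six standard Gaussian vectors. The largest coordinate of each has expectation at most $\sqrt{2\ln m}$, and the lemma follows. ∎
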